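# COMPUTING STATIONARY POINTS WITH POLYNOMIALLY MANY TESTS ON THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an affine map on a nonempty polyhedron given by $m$ inequalities in $n$ variables. Eaves' algorithm finds either a stationary point or a ray of descent. We show that $O((m+n)^4)$ pivots and $O((m+n)^6)$ arithmetic operations on the data suffice for this task, over any ordered field. The pivots are chosen from the outcomes of earlier tests by a polynomial space computation whose time is not counted. For real data, existence of a stationary point can be decided by polynomially many sign tests of polynomial degree, where the cost of evaluating a test is not counted. If only subdeterminants are tested, exponentially many tests are needed.

## 1. INTRODUCTION

Let $\mathcal X=\{x\in R^n: Ax\le a\}$ be given by $m$ inequalities, and let $F(x)=Cx+c$. A point $x^*$ of $\mathcal X$ is *stationary* if $(y-x^*)\cdot F(x^*)\ge0$ for every $y$ in $\mathcal X$. A ray $\{x^*+\theta\bar x:\theta\ge0\}$ in $\mathcal X$ is a *descent ray* if $\bar x\cdot F$ is negative at each of its points. Eaves [6], building on Lemke [12], showed that when $\mathcal X$ is nonempty, finitely many pivots produce a stationary point or a descent ray.

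We ask how many steps are really needed. Complementary pivoting paths can be exponentially long [16, 18], and there are exponentially many bases to enumerate.

An algorithm of this kind does two sorts of work. It performs arithmetic and comparisons on the data, and it decides from the outcomes what to do next. We count the first sort and call the second *bookkeeping*. The count is thus the depth of an algebraic computation tree [2]. The data are arbitrary field elements, and the bookkeeping sees only $m$, $n$, and the outcomes of the comparisons.

**Theorem 1:** Over any ordered field, the algorithm of Section 2 finds that $\mathcal X$ is empty, or computes a stationary point, or computes a descent ray. It uses $O((m+n)^4)$ pivots and, in all, $O((m+n)^6)$ arithmetic operations and comparisons on the data. Its bookkeeping can be done in space polynomial in $m+n$. ☒

**Corollary:** Apart from bookkeeping, a number of operations polynomial in the dimensions suffices to compute

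- an exact equilibrium of a real bimatrix game;
- a Karush-Kuhn-Tucker point of a quadratic program, convex or not, that is feasible and bounded below.

If P = PSPACE, these problems and the problem of Theorem 1 have strongly polynomial algorithms. ☒

So the algebraic computation tree model admits no superpolynomial lower bound for these problems. Moreover, a proof that one of them has no strongly polynomial algorithm would separate P from PSPACE.

A descent ray does not in general exclude a stationary point, and deciding existence is NP-complete [4]. For that question we use *decision trees*. Each node tests the sign of a real polynomial in the data, and only the number of tests is counted. Let $e=(1,\dots,1)$.

**Theorem 2:** (a) For each $m$ and $n$ there is a decision tree that decides, for real data, whether a stationary point exists, and if so names a basis that yields one. With $N=2n+m$, its depth is $O(N^7\log^2N)$ and its tests have degree $O(N^3\log N)$.

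(b) Let $\mathcal X$ be the nonnegative orthant and $n\ge3$. A tree that decides existence by testing only subdeterminants of $(C,c,e)$ has depth at least $2^{n-2}/n^2$. ☒

Part (a) comes from a general result on polynomials.

**Theorem 3:** Let $p_1,\dots,p_K$, $K\ge2$, be real polynomials of degree at most $\delta\ge1$ in $D$ variables, and put $k=D(2\lceil\log_2\delta\rceil+5)$. There is a decision tree of depth $O(Dk(k+\log K)\log K)$, with tests of degree at most $4k\delta$, that finds the signs of all of $p_1(y),\dots,p_K(y)$ for every $y$ in $R^D$. ☒

In Theorems 1 and 2(a) nothing is assumed about $C$, about degeneracy, or about extreme points. We do not claim a polynomial time algorithm. The bookkeeping may take exponential time, as one should expect, since bimatrix games are PPAD-complete [3]. Also, the tests of Theorems 2(a) and 3 are long sums. We have not settled whether existence can be decided with polynomially many arithmetic operations.

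The closest earlier work is the following. For linear polynomials, trees of polynomial depth are due to Meyer auf der Heide [15] and Meiser [14]; see also [9]. They apply to our problem when $A$ and $C$ are fixed and only $a$ and $c$ vary. For nonlinear polynomials, Grigoriev [8] obtained depth logarithmic in the number of sign patterns. His tests are products of up to $K$ of the polynomials, so here they have exponential degree. Theorem 3 uses greater depth but makes the degree independent of $K$. Koiran and Perifel [10] derived from [8] a transfer theorem for a much larger class of problems, under the hypothesis that the polynomials of VPSPACE have small arithmetic circuits. The Corollary needs only a Boolean hypothesis. We know of no earlier subexponential bound on the count in Theorem 1, even for bimatrix games.

Both of our constructions use the halving rule of learning theory [13]. Komargodski, Naor and Yogev [11] used that rule to solve total search problems with few queries to a black box that has a short description. Theorem 1 follows their plan, with Warren's bound [19] in the role of the short description. The main new ingredient in Theorem 3 is a low degree test that confirms exponentially many signs at once.

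## 2. ALGORITHM

This section describes the algorithm and proves the bounds of Theorem 1. Two details of execution are deferred to Section 3. The cited facts about sign patterns are stated in the Appendix.

By Farkas' lemma, $x$ is stationary if and only if there are $s$ and $\lambda$ with

$$Ax+s=a,\quad F(x)+A^T\lambda=0,\quad s\ge0,\quad\lambda\ge0,\quad s\cdot\lambda=0.\tag{1}$$

**Step One.** Find a point $x^0$ of $\mathcal X$, or find that there is none and stop. Move the origin to $x^0$, so that $a\ge0$. If now $c=0$, the origin is stationary; stop. ☒

**Step Two.** Write $x=u-v$, introduce a scalar $\mu$, and set

$$w'=F(x)+A^T\lambda+\mu e,\qquad w''=-F(x)-A^T\lambda+\mu e,\qquad s=a-Ax.$$

With $z=(u,v,\lambda)$ and $w=(w',w'',s)$, form the resulting system

$$w=Mz+q+d\mu,\qquad w\ge0,\quad z\ge0,\quad\mu\ge0,\qquad w\cdot z=0\tag{2}$$

of order $N=2n+m$, where $q=(c,-c,a)$ and $d=(e,e,0)$. ☒

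One may regard $\mu$ as the multiplier of a bound on $\sum|x_i|$. Thus (2) describes stationary points on an expanding family of subsets of $\mathcal X$, as in [5, 6]. Until Step Five we use only the following properties:

$$d\ge0,\qquad q\not\ge0,\qquad q_i\ge0\ \text{ whenever }d_i=0.\tag{3}$$

Perturb $q$ to $q^\varepsilon=q+(\varepsilon,\dots,\varepsilon^N)$, and let $T=(I,-M,-d,q)$. A set $\beta$ of $N$ variables is a *basis* if its columns $T_\beta$ are independent. A basis is *feasible* if the rows of $T_\beta^{-1}(q,I)$ are lexicographically positive, that is, if its variables are all positive for small $\varepsilon>0$.

No row of $T_\beta^{-1}(q,I)$ is zero, so the perturbed system is nondegenerate. Raising a nonbasic variable from a feasible basis therefore either gives a ray or leads to exactly one other feasible basis. In the second case, raising the variable that left leads back.

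A *label* is a set of $N$ variables containing at most one member of each pair $(w_i,z_i)$. A label containing $\mu$ omits exactly one pair. The two members of that pair are its *driving variables*, with the following exception.

By (3), exactly one feasible basis $\beta^0$ contains no $z_i$. It consists of $\mu$ and all $w_i$ except $w_r$, where $r$ maximizes $-q_i^\varepsilon/d_i$ over the $i$ with $d_i>0$. Raising $w_r$ gives a ray on which $z=0$. We declare $z_r$ to be the only driving variable of $\beta^0$.

The *report* of a label $\beta$ is

- "void," if $\beta$ is not a feasible basis;
- "terminal," if $\beta$ is a feasible basis and either omits $\mu$ or has a driving variable that gives a ray;
- otherwise, the list of bases to which its driving variables lead.

Reports have two properties.

(i) The report of $\beta^0$ is "terminal" or a list of one label. The report of any other label is "void," "terminal," or a list of two distinct labels. No label lists itself.

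(ii) If $\beta$ lists $\gamma$, then $\gamma$ is terminal or $\gamma$ lists $\beta$.

In (i) the two labels are distinct because they contain different members of the omitted pair. For (ii), suppose $\gamma$ contains $\mu$. The variable that left $\beta$ belongs to the pair omitted by $\gamma$, and raising it leads back to $\beta$. It is a driving variable of $\gamma$, because the only excluded variable gives a ray.

To *probe* a label $\beta$ is to obtain its report. Starting from the current tableau, bring in the members of $\beta$ one at a time, always pivoting in a row whose basic variable is outside $\beta$. If no such pivot is available, then $T_\beta$ is singular. Otherwise inspect the signs of the tableau and make at most two lexicographic ratio tests. A probe costs at most $N$ pivots and $O(N^3)$ operations.

The *pattern* of a system (2) is the vector of signs of the $N\times N$ subdeterminants of $T$. By Cramer's rule it determines the signs in every tableau, and hence the feasible bases and the rays. It also determines where a driving variable leads from $\beta$, namely to the only other feasible basis contained in $\beta$ together with that variable. So the pattern determines whether (3) holds, the basis $\beta^0$, and all reports.

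There are at most $4^{N+1}$ of these subdeterminants. They are polynomials of degree at most $N$ in the $N^2+2N$ entries of $(M,q,d)$. By Fact A of the Appendix, the number of patterns is at most

$$\left(22N\cdot4^{N+1}\right)^{N^2+2N}=2^{O(N^3)}.\tag{4}$$

**Step Three.** Find $\beta^0$ by a ratio test. Let $V$ be the set of patterns of all systems of order $N$ that satisfy (3) and have this $\beta^0$. ☒

The true pattern will always belong to $V$. The *forecast* for a label is the report that it has under the largest number of patterns in $V$, with ties broken in a fixed order. Each forecast is a report under some pattern in $V$, so the forecasts satisfy (i).

We claim that some label has the forecast "terminal," or else the forecasts of some two labels violate (ii). If neither were so, the forecast lists would define a finite undirected graph in which $\beta^0$ has degree one and every other label has degree zero or two. The sum of the degrees would then be odd, which is impossible.

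**Step Four.** Repeat the following iteration.

*Iteration:* If some label has the forecast "terminal," probe it. Otherwise probe two labels whose forecasts violate (ii). If a probe reports "terminal," go to Step Five. If not, delete from $V$ all patterns that disagree with the reports just obtained. ☒

The true reports satisfy (ii). Hence every iteration but the last obtains a report that differs from its forecast. A report other than the most frequent one occurs under at most half of $V$, so $V$ is at least halved. Since $V$ never becomes empty, (4) shows that there are $O(N^3)$ iterations. They use $O(N^4)$ pivots and $O(N^6)$ operations.

**Step Five.** Let $(z^*,w^*,\mu^*)$ be the solution given by the terminal basis $\beta$ at $\varepsilon=0$, and let $x^*=u^*-v^*$. If $\mu^*=0$, output $x^*$. Otherwise let $(\bar z,\bar w,\bar\mu)\ge0$ be the direction of a ray given by a driving variable. Output the ray $x^*+\theta\bar x$, where $\bar x=\bar u-\bar v$. ☒

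The basis $\beta$ need not lie on the path that starts at $\beta^0$, so we verify the output directly. If $\mu^*=0$, then $w'$ and $w''$ are nonnegative and sum to zero. Both vanish, and (1) holds.

Now let $\mu^*>0$, and let $(z^\varepsilon,w^\varepsilon,\mu^\varepsilon)$ be the basic solution for a small $\varepsilon>0$. This solution, the unperturbed one, and the direction are all supported on $\beta$ and one driving variable. That set contains no pair $(w_i,z_i)$, which accounts for the vanishing products below.

Suppose $\bar u=\bar v=0$. Then $\bar w'=A^T\bar\lambda+\bar\mu e$ and $\bar w''=-A^T\bar\lambda+\bar\mu e$. Writing $a^\varepsilon>0$ for the perturbed $a$, we get

$$0=u^\varepsilon\cdot\bar w'+v^\varepsilon\cdot\bar w''+\bar\lambda\cdot s^\varepsilon=\bar\lambda\cdot a^\varepsilon+\bar\mu\,e\cdot(u^\varepsilon+v^\varepsilon).$$

Hence $\bar\lambda=0$, and so $\bar z=0$. The direction is nonzero, so $\bar\mu>0$ and $u^\varepsilon=v^\varepsilon=0$. Then $s^\varepsilon=a^\varepsilon>0$ and $\lambda^\varepsilon=0$. Thus $\beta$ contains no $z_i$ and equals $\beta^0$. But the driving variable of $\beta^0$ is $z_r$, which contradicts $\bar z=0$.

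Therefore $e\cdot(\bar u+\bar v)>0$. At each point of the unperturbed ray we have $s\ge0$, so $x$ is in $\mathcal X$. Using $\bar s=-A\bar x$, we also have

$$0=\bar u\cdot w'+\bar v\cdot w''+\lambda\cdot\bar s=\bar x\cdot F(x)+\mu\,e\cdot(\bar u+\bar v).$$

Since $\mu\ge\mu^*>0$, it follows that $\bar x\cdot F(x)<0$. The output is a descent ray.

## 3. SELECTING $x^0$ AND THE PROBES

**Selecting $x^0$:** Consider the polyhedron $\{(x,t):Ax-te\le a,\ t\ge0\}$ with the constant map $(0,1)$. It contains the point $(0,t^0)$, where $t^0=\max(0,-a_1,\dots,-a_m)$. Move the origin there and apply Steps Two to Five. There is no descent ray, since $t\ge0$. So we obtain a stationary point, and this point minimizes $t$. If the minimum is positive, $\mathcal X$ is empty. Otherwise we have $x^0$. The system used has order $N+3$, so the bounds of Section 2 apply. ☒

**Selecting the probes:** The set $V$ is never stored. We store only $\beta^0$ and the $O(N^3)$ labels probed, with their reports.

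Any coefficient of any subdeterminant of $T$, regarded as a polynomial in $(M,q,d)$, can be computed in polynomial space. By Fact B of the Appendix, so can the $j$th sign of the $i$th pattern. The exponentially long input to that procedure is recomputed as it is read.

The report of a label under the $i$th pattern is found from polynomially many of its signs. Hence membership in $V$ can be checked in polynomial space. By (4), a forecast can be found with counters of $O(N^3)$ bits. A search through the labels and pairs of labels then finds the next probes. ☒

This completes the proof of Theorem 1.

For the Corollary, the equilibria of a game with payoff matrices $P$ and $Q$ are the stationary points of $(x,y)\mapsto(-Py,-Q^Tx)$ on a product of two simplices. That set contains no ray.

For a quadratic program, let $F$ be the gradient of the objective. Along a descent ray, $\bar x\cdot F$ is affine in $\theta$ and negative for all $\theta\ge0$, so it never exceeds its value at $\theta=0$. The objective would then be unbounded below. Hence the algorithm returns a solution of (1).

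Finally, if P = PSPACE, the bookkeeping takes polynomial time. For rational data the tableau entries are ratios of subdeterminants, so all numbers that occur have polynomial length. The algorithm is then strongly polynomial.

## 4. DECIDING EXISTENCE

In Section 2 a single terminal basis ended the search. To show that no stationary point exists, we must confirm exponentially many signs together. The plan is to forecast the size of each polynomial in terms of a few others, and then to check all the forecasts with one sum of squares. We first prove Theorem 3.

For a set $U$ of indices let $p_U=\prod_{j\in U}p_j$. Put $t=k/D$. Then $t\le2\delta+3$ and $2^t\ge32\delta^2$. So the polynomials of degree at most $k\delta$ form a space of dimension

$$\binom{k\delta+D}{D}\le\bigl(3(t\delta+1)\bigr)^D\le(18\delta^2)^D<2^k .$$

For each set $S$ of $k$ indices we may therefore fix an identity

$$\sum_{U\subseteq S}g_U=0,\qquad g_U=c_Up_U,\tag{5}$$

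with real constants $c_U$, depending on $S$, that are not all zero.

Let $\eta=1/K$. A *relation* is an expression $\rho=\kappa\prod_jp_j^{\alpha_j}$, where $\kappa$ is a nonzero real number and the $\alpha_j\in\{0,1,-1\}$ are not all zero. Its *support* is the set of $j$ with $\alpha_j\ne0$. It *holds* at $y$ if $p_j(y)\neq0$ throughout the support and

$$(1+\eta)^{-1}\le\rho(y)\le1+\eta .$$

Observe that $\rho$ holds if and only if $1/\rho$ does. We use two kinds of probes.

**Probing an index $j$:** Report the sign of $p_j(y)$. ☒

**Probing a set $S$ of $k$ indices:** Test each $p_j$ with $j\in S$. If one vanishes at $y$, report the least such index. Otherwise we find a relation that holds at $y$, as follows. All polynomials below are evaluated at $y$.

Split the list of subsets of $S$ into halves, and by one test keep a half on which $\sum g_U^2$ is at least as large as on the other. After $k$ such tests we have a set $U$ with

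$$g_U^2\ge2^{-k}\sum_W g_W^2>0 .$$

Do the same with $U$ removed from the list. This gives $U'\ne U$ with

$$g_{U'}^2\ge2^{-k}\sum_{W\ne U}g_W^2\ge2^{-2k}g_U^2,$$

where the last step uses (5) and the Cauchy-Schwarz inequality. The two displays show that $|g_U/g_{U'}|$ lies between $2^{-k}$ and $2^k$.

Since $(1+\eta)^K\ge2$, a binary search over the integers $|i|\le kK$, with the tests $g_U^2-(1+\eta)^{2i}g_{U'}^2$, finds an $i$ such that

$$(1+\eta)^i\le|g_U/g_{U'}|\le(1+\eta)^{i+1}.$$

The sign of $g_U/g_{U'}$ is known from the first tests. Report the relation $\pm(1+\eta)^{-i}g_U/g_{U'}$ with that sign and with common factors cancelled. It holds at $y$, and its support lies in $S$. ☒

Each probe is a decision tree of depth at most $h=O(k+\log K)$, with tests of degree at most $2k\delta$. The *profile* of $y$ is the list of reports of all possible probes. It is determined by the signs of at most $K+K^k3^h$ polynomials. By Fact A, the number of profiles is

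$$2^{O(Dk\log K)}.\tag{6}$$

Let $V$ be the set of profiles that agree with the reports obtained so far. The forecast for a probe is its most frequent report in $V$. The tree proceeds by iterations, and an iteration ends as soon as a report differs from its forecast.

*Iteration:* Let $Z$ be the set of indices whose forecast sign is zero, and let $Y$ be the set of the other indices.

1. Suppose the forecast for some $k$-subset $S$ of $Y$ is an index $j$. Probe both $S$ and $j$. The two forecasts contradict each other, so the iteration ends.

2. Otherwise every $k$-subset of $Y$ has a relation as its forecast. Let $B$ be a maximal subset of $Y$ that contains the support of none of these relations. Then $|B|<k$. By maximality, for each $j\in Y\setminus B$ one of the relations has a support that contains $j$ and lies in $B\cup\{j\}$. Invert it if necessary, and write it as
$$\rho_j=\kappa_j\,p_j\prod_{b\in B}p_b^{\alpha_{jb}} .$$
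Probe each index of $B$. If the iteration has not ended, then $p_B(y)\ne0$.

3. Test $\sum_{j\in Z}p_j^2$. If it is positive, halve the sum repeatedly, always keeping a positive half, to find $j\in Z$ with $p_j(y)\ne0$. Probe $j$; the iteration ends.

4. Test
$$p_B^2\sum_{j\in Y\setminus B}\bigl((\rho_j-1)^2-\eta^2\bigr).\tag{7}$$
Each $p_B\rho_j$ is a polynomial of degree at most $2k\delta$. So (7) and its partial sums are polynomials of degree at most $4k\delta$. If (7) is positive, halve the sum repeatedly to find $j$ with $|\rho_j(y)-1|>\eta$. This relation does not hold at $y$. Probe a set for which it, or its inverse, was the forecast; the iteration ends.

5. If (7) is not positive, then $(\rho_j(y)-1)^2\le K\eta^2<1$ for every $j\in Y\setminus B$. Hence $\rho_j(y)>0$, and the sign of $p_j(y)$ follows from the signs on $B$. The polynomials indexed by $Z$ vanish at $y$. All signs are now known, and the tree stops. ☒

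An iteration uses $O(k+\log K)$ tests. Every iteration but the last at least halves $V$, and $V$ always contains the profile of $y$. By (6) there are $O(Dk\log K)$ iterations. Theorem 3 is proved.

To prove Theorem 2(a), form (2) from the original data and set $\mu=0$. This system is solvable if and only if (1) is.

If it has a solution, then it has one whose support lies within that of the first and has independent columns. These columns extend to a basis of $(I,-M)$. So a stationary point exists if and only if some basic solution of $w-Mz=q$ is nonnegative and has $w\cdot z=0$.

By Cramer's rule, the signs of the $N\times N$ subdeterminants of $(I,-M,q)$ tell which bases have this property. Apply Theorem 3 to these subdeterminants, regarded as polynomials in $(A,a,C,c)$. Here $D=O(N^2)$, $\delta=N$, $\log K=O(N)$, and $k=O(N^2\log N)$, which gives the stated bounds.

## 5. EXAMPLE

On the orthant, stationarity is the linear complementarity problem. Lemke's system for it is (2) with $(M,q,d)=(C,c,e)$, and its sign and ratio tests are determined by subdeterminants of $(C,c,e)$. The following example proves Theorem 2(b), and so shows that polynomially many such tests cannot decide existence. The argument is an adversary argument in the manner of [7].

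Let $r=n-2$, and in this section write $x=(x_1,\dots,x_r)$ for the first $r$ variables. Define

$$F_i=1-x_i\quad(i\le r),\qquad F_{r+1}=f(x),\qquad F_{r+2}=g(x),$$

with $f$ and $g$ affine. A stationary point exists if and only if some 0-1 vector $x$ has $f(x)\ge0$ and $g(x)\ge0$.

The function $\sigma(x)=\sum ix_i$ takes at most $n^2$ values on 0-1 vectors. So it takes some value $b$ on a set $H$ of at least $2^r/n^2$ of them; let $H$ be the set of all 0-1 vectors with that value. We take $f$ so close to $\sigma-b+\frac12$ that, on 0-1 vectors, $f\ge0$ if and only if $\sigma\ge b$. We write $f(x,t)$ and $g(x,t)$ for the homogenized functions.

A subdeterminant of $(C,c,e)$ that omits the last row does not depend on $g$. One that uses column $r+1$ or $r+2$ is zero. Any other, when expanded along the last row, equals

$$g(x,t)+\mu,$$

where $(x,t,\mu)$ is the vector of cofactors, with zeros in the unused columns. There are finitely many such vectors, and they do not depend on $g$. A nonzero one spans the null space of the other selected rows within the selected columns.

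Consider a nonzero cofactor vector with $\mu=0$. Then $(x,t)$ spans the solution space of some of the equations

$$x_i=0,\qquad x_i=t,\qquad t=0,\qquad f(x,t)=0 .$$

Let $W$ be the solution space when the last equation, if present, is dropped. It has dimension one or two. It is spanned by unit vectors having $t=0$ and at most one vector $(\xi,1)$, with $\xi$ a 0-1 vector.

If $W$ has dimension two, it contains a unit vector having $t=0$. So $bt-\sigma(x)$ vanishes on exactly one line of $W$. There are finitely many possible spaces $W$, and we choose $f$ to vanish on none of these lines. With this choice, a nonzero cofactor vector can satisfy $\mu=0$ and $bt-\sigma(x)=0$ only if $W$ has dimension one. It is then a multiple of $(\xi,1,0)$ with $\xi\in H$.

Next choose $\gamma>0$ so that $\gamma(bt-\sigma(x))+\mu\ne0$ for every cofactor vector with $\mu\ne0$. For $\xi\in H$, let $\Delta_\xi$ be the affine function that gives the Hamming distance from $\xi$ on 0-1 vectors. For small $\varepsilon>0$, compare the choices

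$$g_0=\gamma(b-\sigma)-\varepsilon,\qquad g_\xi=\gamma(b-\sigma)-\varepsilon(2\Delta_\xi-1).$$

With $g_0$ there is no stationary point. With $g_\xi$ there is one, since $f(\xi)\ge0$ and $g_\xi(\xi)=\varepsilon$.

A subdeterminant that is nonzero at $\varepsilon=0$ has the same sign in all these problems, and one with zero cofactor vector vanishes in all of them. Each remaining one is a fixed multiple of $g(\xi')$ for some $\xi'\in H$. Both $g_0(\xi')$ and $g_\xi(\xi')$ are negative unless $\xi'=\xi$.

Thus each test distinguishes $g_0$ from at most one $g_\xi$. On the problem with $g_0$, a correct tree must make at least $|H|\ge2^{n-2}/n^2$ tests. ☒

## APPENDIX: SIGN PATTERNS

A sign pattern of $K$ polynomials in $D$ variables is a vector in $\{-,0,+\}^K$ that lists their signs at some point of $R^D$. Two published results were used. In both, the polynomials have degree at most $\delta\ge1$.

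**Fact A** (Warren [19]; for the form that allows zero signs, see [1]): If $K\ge D$, there are at most $(22\delta K/D)^D$ sign patterns. ☒

Repeating polynomials when $K<D$ shows that there are at most $(22\delta K)^D$ in every case. For polynomials with integer coefficients, a pattern attained over any ordered field is attained over its real closure, and hence over $R$ by Tarski's theorem. So Section 2 applies to every ordered field, with the same bookkeeping.

**Fact B** (Renegar [17], in the form stated in [10]): Suppose the coefficients are integers of at most $L$ bits, with $L\ge2$. There is an algorithm which, given the polynomials in dense form and integers $i$ and $j$, outputs the $j$th component of the $i$th sign pattern. It uses work space $(\log L)(D\log(K\delta))^{O(1)}$. ☒
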